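# Learning in Generic Linear Low-Rank RNNs Needs Quadratically Many Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (RNN) of rank $r$ with one input and one output has $2r+1$ functional degrees of freedom, yet the overlap equations of Ger and Barak use $(r+1)(2r+3)$ variables to describe how it learns. We determine how many are needed. For gradient flow on the low-rank factors, any width $N\ge 2r+2$ and almost every initialization, the smallest continuous state-space model that predicts the network's function under all task sequences has dimension exactly $(r+1)(3r+2)/2$. This holds even if the model is tailored to the initialization. The ten rank-1 equations therefore reduce to five and no further, and quadratic growth in the rank is unavoidable. We give the corresponding formula for any number of inputs and outputs. We also show that these networks store training history without noise and without breaking any invariant. For almost every initialization, tasks trained to convergence can write a memory of dimension $r(3r+1)/2$ while restoring the function exactly.

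## 1 Introduction

Low-rank RNNs are useful models of neural computation because a few inner products between connectivity vectors, called overlaps, determine what a large network does [2]. Ger and Barak [1] showed that overlaps also determine how it learns. In a linear network, gradient flow closes exactly on the *loss-visible* overlaps, which set the function, together with the *loss-invisible* ones, which do not.

Their analysis leaves the size of this description open. The number of overlaps grows quadratically with the rank, which they list as a limitation, while the number of functional degrees of freedom grows linearly. They also argue that a conserved matrix ties the invisible overlaps to the visible ones, so that a linear network under gradient flow retains nothing of its earlier tasks. If so, the invisible overlaps could be eliminated once the initialization is known, and one might hope for a description of linear size.

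We show that this hope fails for almost every initialization, and we find the exact limit of the reduction. Our **contributions**, stated for linear networks with one input and one output, are:

- **Technical:** For almost every initialization, an exact continuous description of learning has minimal dimension $(r+1)(3r+2)/2$. With fewer real variables, the error is bounded below by a positive constant that depends on the initial overlaps but not on the width (Theorem 1).
- **Conceptual:** Two conserved matrices account for the entire possible reduction. Near almost every network, each quantity conserved by all tasks is a function of these two (Corollary 1).
- **Implications:** Returning the visible overlaps does not return the invisible ones. We compute the generic dimension of this memory (Theorem 2) and give a rank-1 example in which it is of order one. We also show why it is small under the unit-variance initialization used for the filter task in [1] (Proposition 1).

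## 2 Preliminaries

We divide the weight vectors of [1] by $\sqrt N$ and rescale learning time $\tau$, so that overlaps are ordinary inner products. "Almost every" refers to Lebesgue measure on the weights.

**RNN model.** The network has $N$ neurons, rank $r\ge1$, $n_{\rm in}\ge1$ inputs and $n_{\rm out}\ge1$ outputs:
$$
\dot h=-h+UV^\top h+Mx,\qquad \hat y=Z^\top h,\qquad h(0)=0 .
$$
Put $p=r+n_{\rm out}$, $q=r+n_{\rm in}$ and $n=p+q$. We assume $N\ge n$ throughout. Collect the weights as $A=[Z\ V]$, $B=[M\ U]$ and $\theta=[A\ B]\in\mathbb R^{N\times n}$. The overlaps are the entries of
$$
Q=\theta^\top\theta=\begin{pmatrix}P&S\\S^\top&R\end{pmatrix},\qquad
S=A^\top B=\begin{pmatrix}S_{zm}&S_{zu}\\S_{vm}&S_{vu}\end{pmatrix}.
$$
The block $S$ is visible, and $P,R$ are invisible. The network's *function* is its impulse response
$$
f_\theta(t)=e^{-t}\sum_{k\ge0}\mu_k\frac{t^k}{k!},\qquad \mu_0=S_{zm},\qquad \mu_k=S_{zu}S_{vu}^{k-1}S_{vm}\quad(k\ge1).
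$$
It is unchanged by a *change of basis* $(U,V)\mapsto(UC,VC^{-\top})$ with $C\in GL_r$.

Call $S$ *minimal* if $(S_{vu},S_{vm},S_{zu})$ is controllable and observable. Call $\theta$ *regular* if $Q\succ0$ and $S$ is minimal. Almost every $\theta$ is regular. We use the following facts from linear realization theory [14].

- The functions of minimal $S$ form an analytic manifold $\mathcal F$ of dimension $d_f=pq-r^2$. Suitable entries of the $\mu_k$ give local coordinates $y\in\mathbb R^{d_f}$.
- At minimal $S$, the map $S\mapsto f$ is a submersion. Its fibers are the orbits of the change of basis, which acts freely.

**Learning setup.** A *task* is a target $f^\star\in L^2[0,T]$, with loss and gradient flow
$$
\mathcal L=\frac12\int_0^T\|f_\theta(t)-f^\star(t)\|_F^2\,dt,\qquad \dot\theta=-\nabla\mathcal L .
$$
This is the filter task of [1] with a general target. A target in $\mathcal F$ is a *teacher*. A *curriculum* is a finite list of tasks and their durations.

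With $X=-\nabla_S\mathcal L$, the flow is $\dot A=BX^\top$, $\dot B=AX$. This gives the overlap equations of [1]:
$$
\dot S=PX+XR,\qquad \dot P=XS^\top+SX^\top,\qquad \dot R=X^\top S+S^\top X. \tag{1}
$$

**Invariants.** Every task conserves the two balancedness matrices [6, 7]
$$
K=AA^\top-BB^\top,\qquad \Delta=U^\top U-V^\top V .
$$
For $K$, this follows from the flow above. For $\Delta$, put $W=UV^\top$ and use $\dot U=-(\nabla_W\mathcal L)V$ and $\dot V=-(\nabla_W\mathcal L)^\top U$.

## 3 The minimal description of learning

A lower bound should cover descriptions that do not use overlaps at all, so we adopt a broad definition.

**Definition.** A *description of learning from* $\theta_0$ consists of a state space $\mathcal X$, an initial state, a continuous update map $\mathcal X\times[0,\infty)\to\mathcal X$ for each task, and an arbitrary readout from states to functions. Its prediction for a curriculum is the readout after applying the updates for the given durations. It is *exact* if every prediction is correct. It has *dimension* $d$ if $\mathcal X$ is a $d$-manifold. All of its ingredients may depend on $\theta_0$.

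**Theorem 1.** *Let*
$$
d_\star=\binom n2-\binom{r+1}2 .
$$
*For almost every $\theta_0$, the following hold.*

*(a) The least dimension of an exact description is $d_\star$. Near $\theta_0$, it is attained by a closed ODE in $d_\star$ of the overlaps.*

*(b) For every neighborhood $\mathcal B\subset\mathcal F$ of $f_{\theta_0}$ and every $\tau_0>0$, there are $d_f$ teachers in $\mathcal B$ and an $\varepsilon_0>0$ with this property. Any description with $\mathcal X\subseteq\mathbb R^d$, $d<d_\star$, has $L^2$ error at least $\varepsilon_0$ on some curriculum of these teachers with total duration at most $\tau_0$. The teachers and $\varepsilon_0$ depend on $\theta_0$ only through its overlaps.*

For one input and one output, the counts are as follows. The last two columns come from Theorem 2 below.

| Rank | Function | Overlaps in [1] | **Minimal description** | Memory at fixed function | Memory at fixed $S$ |
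|---|---|---|---|---|---|
| 1 | 3 | 10 | **5** | 2 | 1 |
| 2 | 5 | 21 | **12** | 7 | 3 |
| 3 | 7 | 36 | **22** | 15 | 6 |
| $r$ | $2r+1$ | $(r+1)(2r+3)$ | $(r+1)(3r+2)/2$ | $r(3r+1)/2$ | $r(r+1)/2$ |

At large rank, the best description is three quarters the size of the overlap system.

The upper bound counts the dimension of a level set of $(K,\Delta)$. The lower bound needs two facts: curricula can move the network in every direction of this level set, and further learning can detect every such move. The first is the main difficulty. At any moment, all tasks together supply only $d_f$ directions, a number linear in $r$. The remaining quadratically many must come from Lie brackets, that is, from the order of tasks.

Both facts reduce to one polynomial identity, which we solve at a delay line (App. B). Its antisymmetric solutions describe directions that first brackets cannot reach. Its symmetric solutions describe directions that initial learning speeds cannot detect.

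## 4 Implications for invariants and memory

### 4.1 There are no further invariants

**Corollary 1.** *Almost every $\theta_0$ has a neighborhood on which each quantity conserved by all teacher tasks is a function of $K$ and $\Delta$.*

### 4.2 Linear networks store training history

We now train each task to convergence, as in the A–B–A protocol of [1]. Any history that restores the initial function ends in the set
$$
\{\theta:\ f_\theta=f_{\theta_0},\ K(\theta)=K(\theta_0),\ \Delta(\theta)=\Delta(\theta_0)\}. \tag{2}
$$
Let $\mathcal M$ be its connected component through $\theta_0$.

**Theorem 2.** *For almost every $\theta_0$ and every neighborhood $\mathcal B\subset\mathcal F$ of $f_{\theta_0}$, the following hold.*

*(a) The set (2) is a manifold of dimension*
$$
d_{\rm mem}=d_\star-d_f=\binom p2+\binom q2+\binom r2 ,
$$
*and the overlap map is an immersion on it.*

*(b) Every point of $\mathcal M$ outside a closed subset of codimension at least two is reached exactly from $\theta_0$ by finitely many teachers in $\mathcal B$, each trained to convergence. The exceptional subset does not contain $\theta_0$.*

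*(c) Near $\theta_0$, the reachable networks with exactly the initial visible overlaps have invisible overlaps that fill a manifold of dimension $\binom p2+\binom q2-\binom{r+1}2\ge1$.*

Part (c) contradicts the general claim in Section 4.2 of [1] that the invisible overlaps return whenever the visible ones do. For rank 1, Appendix A.6 of [1] uses the four invariants $\operatorname{tr}K^k$ together with $\|z\|^2-\|m\|^2$ and $\|v\|^2-\|u\|^2$. The last two add up to $\operatorname{tr}K$, which leaves five constraints on six invisible overlaps.

**Example.** Take rank 1 with one input and one output. For $\phi\in[0,2\pi]$, let $\psi\in(0,\pi)$ satisfy $\cos\psi=(1+2\cos\phi)/4$, and set
$$
P_\phi=\begin{pmatrix}2+\cos\phi&\sin\phi\\ \sin\phi&2-\cos\phi\end{pmatrix},\qquad
R_\phi=\begin{pmatrix}3+2\cos\psi&2\sin\psi\\ 2\sin\psi&3-2\cos\psi\end{pmatrix}.
$$
For every sufficiently small $S$ with $S_{zu}S_{vm}\ne0$, there is an arc of networks with visible overlaps exactly $S$ and invisible overlaps $(P_\phi,R_\phi)+O(\|S\|)$. Each can be reached from any other by teachers trained to convergence (App. D.2). Thus, at any width $N\ge4$, training history can move $\|z\|^2$ from about 1 to about 3, or $z^\top v$ from about $-1$ to about $1$, while $K$ and all four visible overlaps end where they began.

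### 4.3 Why unit-variance initialization hides the effect

**Proposition 1.** *If $\|Q(0)-I\|\le\epsilon\le\frac12$ in operator norm, then throughout any curriculum*
$$
\|P-(I+SS^\top)^{1/2}\|\le5\epsilon\|Q\|,\qquad \|R-(I+S^\top S)^{1/2}\|\le5\epsilon\|Q\| .
$$

The filter experiments of [1] start from independent standard normal weights, so $\epsilon=O(N^{-1/2})$ in probability. Theorems 1 and 2 hold almost surely for this initialization. However, at fixed $S$ and bounded overlaps, the memory has amplitude only $O(N^{-1/2})$. This is consistent with the recovery observed in [1].

## 5 Related work

**Learning dynamics of RNNs.** Earlier analyses treat particular tasks or initialization regimes [3, 4, 5]. The task-independent closure (1), the visible–invisible distinction and the use of learning as a probe are due to [1]. We know of no earlier lower bound, beyond the number of functional degrees of freedom, on the dimension of such a closure.

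**Invariants and intrinsic dynamics.** Li et al. [10] describe the sets reachable under changing losses as orbits of gradient fields, and observe that these fields do not commute in matrix factorization. Marcotte et al. [8] count conservation laws through the generated Lie algebra and prove completeness for two-layer linear networks; see [11] for further architectures. We use their method.

The closest result on closure is [9]. There, relaxed balanced initializations give closed dynamics for the matrix product, and in certain configurations they are the only ones with an intrinsic metric. Proposition 1 is a perturbative form of that balanced closure. These results do not settle the recurrent case. A two-layer loss can have any gradient $X\in\mathbb R^{p\times q}$, whereas an RNN loss confines $X$ to a moving subspace of codimension $r^2$.

**Training order and minimal state.** Sweeney [12] detects training order in language models through a Lie bracket. Wang [13] defines a minimal predictive learning state as a set-theoretic quotient. Theorem 1 computes the dimension of such a state for a concrete architecture. The principle that reachability and observability give minimality is classical [15], as is the use of the Borsuk–Ulam theorem for lower bounds on continuous encodings [17].

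## 6 Discussion

For generic linear networks, the overlap description is optimal up to the constraints imposed by $K$ and $\Delta$. At large rank and with a fixed number of channels, almost all of the remaining state is history: its dimension is quadratic in $r$, while that of the function is linear.

**Biological implications.** In this model, two identical circuits can be taught the same behavior by different routes and then learn a new task differently. Such an observation alone is therefore not evidence of noisy plasticity, an adaptive learning rule or nonlinear activity.

**Limitations.** We treat linear networks under gradient flow on the factors, without a random bulk. The constant $\varepsilon_0$ is not explicit, and we do not claim that it is uniform over initializations. The theorems exclude a null set of initializations, which contains the exactly balanced ones. Finally, we do not bound the number of tasks needed to write a prescribed memory.

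## Appendix

- **Section A** describes the level sets of the invariants.
- **Section B** solves the polynomial identity and derives reachability and observability.
- **Section C** proves Theorem 1 and Corollary 1.
- **Section D** proves Theorem 2, the example and Proposition 1.

We write $[g,g']=(Dg')g-(Dg)g'$, and $e^{\tau g}$ for the flow of $g$. A family of vector fields is *bracket generating* at a point if the fields and their iterated brackets span the tangent space there. We use three results from [16].

- **Chow–Rashevskii.** If a family is bracket generating throughout a connected manifold, any two points are joined by finitely many forward or backward flows.
- **Krener.** If a family is bracket generating at a point $x$ of a $d$-manifold, then for every $\delta>0$ there are members $g_1,\dots,g_d$ such that $\tau\mapsto e^{\tau_dg_d}\cdots e^{\tau_1g_1}x$ has rank $d$ at some $\tau\in(0,\delta)^d$.
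- **Nagano.** For analytic fields, the dimension spanned by the fields and their iterated brackets is constant along their flows.

We also use the standard stratification and dimension theory of semialgebraic sets [18].

## A Level sets of the invariants

For $X\in\mathbb R^{p\times q}$, let $\chi_X=(BX^\top,AX)$, the gradient of $\langle X,S\rangle$ with $X$ held fixed. For $\Gamma\in\mathbb R^{r\times r}$, let $\zeta_\Gamma$ be the infinitesimal change of basis $\dot U=U\Gamma$, $\dot V=-V\Gamma^\top$. Write $\hat\Gamma=0\oplus\Gamma$, padded to size $p$ or $q$ as needed.

Let $\mathcal H$ be the span of the gradients of all entries of all $\mu_k$. It contains every loss gradient. Let $\mathcal N$ be the set of regular networks with given values of $K$ and $\Delta$.

**Lemma 1.** *On regular networks, $(K,\Delta)$ has constant rank and $\mathcal N$ is a manifold of dimension $d_\star$. Each $w\in T\mathcal N$ has a unique representation*
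$$
w=(A\Omega_1,B\Omega_2)+\chi_X,\qquad \Omega_1,\Omega_2\text{ skew}. \tag{A.1}
$$
*The subspace $\mathcal H\subset T\mathcal N$ has dimension $d_f$. Its annihilator consists of the forms*
$$
w\mapsto\langle\Lambda_1,\Omega_1\rangle+\langle\Lambda_2,\Omega_2\rangle+\langle w,\zeta_\Gamma\rangle,\qquad \Lambda_1,\Lambda_2,\Gamma\text{ skew}. \tag{A.2}
$$
*If the nonzero eigenvalues of $K$ are simple, which holds almost everywhere, then $Q$ is an immersion on $\mathcal N$.*

*Proof.* Write $K=\theta J\theta^\top$ with $J=I_p\oplus(-I_q)$. Since $\theta$ has full column rank, $dK(w)=0$ exactly when $w=\theta\Omega$ with $\Omega J+J\Omega^\top=0$. These are the vectors (A.1), and they form a space of dimension $\binom n2$.

We have $\langle\chi_X,\zeta_\Gamma\rangle=\langle X,dS(\zeta_\Gamma)\rangle$. At minimal $S$, the map $\Gamma\mapsto dS(\zeta_\Gamma)$ is injective, and its image is the kernel of the differential of $S\mapsto f$. Hence, inside $\ker dK$, the space $\mathcal H$ is cut out by the independent conditions
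$$
\Omega_1=0,\qquad \Omega_2=0,\qquad \langle w,\zeta_\Gamma\rangle=0\ \text{ for all }\Gamma\in\mathbb R^{r\times r}.
$$
For symmetric $\Gamma$, $\langle w,\zeta_\Gamma\rangle=\frac12\operatorname{tr}(\Gamma\,d\Delta(w))$. These $\binom{r+1}2$ conditions define $T\mathcal N$, and the remaining ones are (A.2).

For the last claim, write $w\in T\mathcal N$ as $O\theta$, with $O$ an operator on the column space of $\theta$. If $dQ(w)=0$, then $O$ is skew, and $dK(w)=0$ says that it commutes with $K$. A simple spectrum forces $O=0$. The nonzero eigenvalues of $K$ are those of $JQ$, whose discriminant is a nonzero polynomial in $Q$. ∎

## B One polynomial identity

### B.1 Generating functions and a delay line

In this section $s,t$ are formal variables. For $a\in\mathbb R^{n_{\rm out}}$ and $b\in\mathbb R^{n_{\rm in}}$, the gradient in $S$ of $\sum_ks^ka^\top\mu_kb$ is $X=\xi\eta^\top$, where
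$$
\xi=\begin{pmatrix}a\\ s(I-sS_{vu}^\top)^{-1}S_{zu}^\top a\end{pmatrix},\qquad
\eta=\begin{pmatrix}b\\ s(I-sS_{vu})^{-1}S_{vm}b\end{pmatrix}.
$$
Primes denote the same objects built from $(t,a',b')$. Put $\xi[\Lambda]=\xi^\top\Lambda\xi'$ and $\eta[\Lambda]=\eta^\top\Lambda\eta'$. The coefficients of $g=\chi_X$ span $\mathcal H$, and
$$
\langle g,g'\rangle=\xi[P]\,\eta[I]+\xi[I]\,\eta[R]. \tag{B.1}
$$
The identity we need, required for all $a,a',b,b'$, is
$$
\xi[\Lambda_1]\,\eta[I]+\xi[I]\,\eta[\Lambda_2]=\xi[P]\,\eta[\hat\Gamma]\pm\xi[\hat\Gamma]\,\eta[R]. \tag{B.2}
$$
Comparing coefficients makes it a linear system in $(\Lambda_1,\Lambda_2,\Gamma)$ whose entries are polynomials in $Q$. To show that one of its minors is a nonzero polynomial, we may evaluate at any symmetric $Q$, including indefinite or complex ones.

We evaluate at $R=0$ and at the minimal matrix $S_\circ$ whose only nonzero entries are
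$$
v_1^\top m_1=1,\qquad v_{j+1}^\top u_j=1\quad(1\le j<r),\qquad z_1^\top u_r=2 .
$$
Call $z_1,v_1,\dots,v_r$ and $m_1,u_1,\dots,u_r$ the *core* coordinates. When $a,a',b,b'$ select the first channels, $\xi$ and $\eta$ are supported on the core, where
$$
\xi=(1,2s^r,\dots,2s),\qquad \eta=(1,s,\dots,s^r).
$$
With $\rho=st+\dots+(st)^r$, identity (B.2) becomes
$$
\alpha\,(1+\rho)+\beta\,(1+4\rho)=\pi\gamma. \tag{B.3}
$$
Here $\alpha=\xi[\Lambda_1]$, $\beta=\eta[\Lambda_2]$, $\pi=\xi[P]$ and $\gamma=\sum_{i,j=1}^r\Gamma_{ij}s^it^j$. Core blocks correspond bijectively to polynomials of degree at most $r$ in each variable, and transposition exchanges $s$ and $t$.

The other channels are handled by the following observation.

**Extension step.** If (B.2) holds at $S_\circ$ and $\alpha=\beta=\gamma=0$, then $\Lambda_1=\Lambda_2=0$. Indeed, keep $b,b'$ on the first channel and let $a,a'$ vary. Then $\xi[\Lambda_1](1+\rho)=0$. The coefficients of the vectors $\xi$ span $\mathbb R^p$, so $\Lambda_1=0$. The argument for $\Lambda_2$ is the same.

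Give the monomial $s^it^j$ the *weight* $i-j$.

**Lemma 2.** *Suppose (B.3) holds over $\mathbb C$.*

*(i) If $\gamma=0$, then $(\alpha,\beta)=c\,(1+4\rho,\,-1-\rho)$ for a constant $c$.*

*(ii) If the top-weight part of $\pi$ is a nonzero constant multiple of $s^r$ or $s^{r-1}$, then $\gamma$ has no terms of positive weight.*

*(iii) In the case of $s^r$, the weight-zero part of $\gamma$ is a constant multiple of $\rho$.*

*Proof.* The polynomials $1+\rho$ and $1+4\rho$ are coprime and have degree $r$ in each variable. This gives (i).

The left side of (B.3) has no weight above $r$. Its part of weight $r$ is
$$
s^r\bigl(c_1+c_2+(c_1+4c_2)\rho\bigr), \tag{B.4}
$$
where $c_1,c_2$ are the coefficients of $s^r$ in $\alpha,\beta$.

Suppose $\gamma$ has top weight $e\ge1$. Top weights add under multiplication, so $\pi$ must have top weight $r-1$, and $e=1$. Then (B.4) is a nonzero multiple of $s^r\sum_{j=1}^{r-1}\Gamma_{j+1,j}(st)^j$. The coefficients of $s^r$ and $s^r(st)^r$ give $c_1+c_2=c_1+4c_2=0$. So (B.4) vanishes, a contradiction. This proves (ii).

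In case (iii), (B.4) is a nonzero multiple of $s^r$ times the weight-zero part of $\gamma$. That part has no constant term, so $c_1+c_2=0$. ∎

### B.2 Task switches reach every direction

Let $\Sigma$ be the set of regular networks at which the gradient fields spanning $\mathcal H$ are not bracket generating in $\mathcal N$. These fields and their brackets have the form $\theta$ times a matrix polynomial in $Q$. Their Gram determinants therefore define $\Sigma$ by polynomial equations in $Q$. By Nagano's theorem, $\Sigma$ is invariant under their flows, and also under those of any local analytic frame of $\mathcal H$, since such a frame has the same bracket span.

**Lemma 3.** *The set $\Sigma$ has codimension at least two. For almost every $\theta_0$, we have $\theta_0\notin\Sigma$, and $\Sigma$ has codimension at least two in the level set $\mathcal N$ through $\theta_0$.*

*Proof.* **Step 1: the brackets.** Differentiating $g'=(BX'^\top,AX')$ along $g$ gives $(AXX'^\top,BX^\top X')$ plus a vector of the form $\chi_Y$. So in the representation (A.1), the bracket $[g,g']$ has
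$$
\Omega_1=XX'^\top-X'X^\top,\qquad \Omega_2=X^\top X'-X'^\top X .
$$
For skew $\Lambda_1,\Lambda_2$, it follows that
$$
\langle\Lambda_1,\Omega_1\rangle=2\,\xi[\Lambda_1]\,\eta[I],\qquad \langle\Lambda_2,\Omega_2\rangle=2\,\xi[I]\,\eta[\Lambda_2].
$$
For skew $\Gamma$, we have $\zeta_\Gamma=(A\hat\Gamma,B\hat\Gamma)$. Differentiate $\langle g',\zeta_\Gamma\rangle=0$ along $g$, and $\langle g,\zeta_\Gamma\rangle=0$ along $g'$. Subtracting gives
$$
\langle[g,g'],\zeta_\Gamma\rangle=2\langle g,g'\hat\Gamma\rangle=-2\,\xi[P]\,\eta[\hat\Gamma]-2\,\xi[\hat\Gamma]\,\eta[R],
$$
where $\hat\Gamma$ acts on both components of $g'$. Thus the form (A.2) annihilates all first brackets exactly when (B.2) holds with the plus sign. At a point of $\Sigma$, this system has a nonzero skew solution, so all its maximal minors vanish.

**Step 2: a pencil with no solutions.** Take $S=S_\circ$, $R=0$, and $P$ supported on the core with
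$$
\pi=\lambda(s^r+t^r)+\lambda'(s^{r-1}+t^{r-1}),\qquad(\lambda,\lambda')\in\mathbb C^2\setminus\{0\}.
$$
In a skew solution, $\gamma$ is antisymmetric. By Lemma 2(ii) it has no positive weights, so $\gamma=0$. By Lemma 2(i), $\alpha$ and $\beta$ are then both symmetric and antisymmetric, so they vanish. The extension step shows that the solution is zero. Hence some maximal minor is nonzero at every point of this pencil.

**Step 3: common factors depend only on $S$.** The columns of the system belonging to $\Gamma$ are linear in $(P,R)$, and the others do not involve $(P,R)$. So the maximal minors are homogeneous in $(P,R)$, and so is their greatest common divisor $h$. If $h$ had positive degree in $(P,R)$, its restriction to the pencil would vanish at some $(\lambda,\lambda')\ne0$, contrary to Step 2. Thus $h=h(S)$. Outside $\{h=0\}$, the common zeros of the minors have codimension at least two.

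**Step 4: no invariant hypersurface.** Suppose the image of $\Sigma$ in overlap space has codimension one. By Step 3 and stratification, it coincides near some point with a cylinder $\{S\in\mathcal Z\}$, where $\mathcal Z$ is a smooth hypersurface.

Fix $S$ at that point, and let $\nu\ne0$ be a normal to $\mathcal Z$. Invariance of $\Sigma$ and (1) give
$$
\langle\nu,\,P\xi\eta^\top+\xi\eta^\top R\rangle=0
$$
for an open set of $(P,R)$, and hence for all symmetric $(P,R)$. Taking $R=0$ and $P$ arbitrary gives $\nu\eta=0$. By controllability, the coefficients of the vectors $\eta$ span $\mathbb R^q$. So $\nu=0$, a contradiction.

The overlap map is a submersion on regular networks, so $\Sigma$ has codimension at least two in weight space. Finally, $(K,\Delta)$ has constant rank. By the fiber dimension theorem, the level sets that meet $\Sigma$ in codimension at most one form a null set. ∎

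### B.3 Further learning detects every direction

In local coordinates $y$ on $\mathcal F$, let $G=Dy\,Dy^\top$. This matrix is positive definite at regular networks, and learning obeys $\dot y=-G\nabla_y\mathcal L$.

**Lemma 4.** *For almost every $\theta_0$, the map $(y,G)$ restricted to $\mathcal N$ is an immersion at $\theta_0$.*

*Proof.* All $\mu_k$ and all coefficients of (B.1) are smooth functions of $(y,G)$. By the last part of Lemma 1, it suffices to prove the following for generic $Q$: a symmetric variation $\delta Q$ that preserves, to first order, all $\mu_k$, the series (B.1), $\Delta$ and $\operatorname{tr}K=\operatorname{tr}P-\operatorname{tr}R$ must vanish. This is a linear system with polynomial coefficients, so one example suffices.

Take $S=S_\circ$, $R=0$, and $P$ supported on the core with
$$
\pi=s^r+t^r+\sum_{j=1}^rj\,(st)^j .
$$
The block $P_{vv}$ is then diagonal with distinct positive entries.

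Since the $\mu_k$ are preserved, $\delta S$ comes from an infinitesimal change of basis $\Gamma_0$. Write $\delta Q$ as the variation induced by $\Gamma_0$ plus $\Lambda_1\oplus\Lambda_2$, with $\Lambda_1,\Lambda_2$ symmetric. Put $\Gamma=\Gamma_0+\Gamma_0^\top$.

The change of basis gives $\delta\xi=\hat\Gamma_0^\top\xi$ and $\delta\eta=-\hat\Gamma_0\eta$, and it preserves $\xi[P]$ and $\eta[R]$. It changes $\xi[I]$ by $\xi[\hat\Gamma]$ and $\eta[I]$ by $-\eta[\hat\Gamma]$. Preservation of (B.1) is therefore (B.2) with the minus sign.

At $s=t=0$, this gives $(\Lambda_1)_{ii}+(\Lambda_2)_{jj}=0$ for every output $i$ and input $j$. The quantity
$$
\operatorname{tr}K+\operatorname{tr}\Delta=\operatorname{tr}Z^\top Z-\operatorname{tr}M^\top M
$$
is also preserved, so all these diagonal entries vanish. In particular, $\alpha(0,0)=0$.

Since $\gamma$ is symmetric, Lemma 2(ii) and (iii) give $\gamma=\kappa\rho$ for a constant $\kappa$, that is, $\Gamma=\kappa I$. One solution of (B.3) is then
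$$
\alpha=-\kappa\pi/3,\qquad\beta=\kappa\pi/3 .
$$
By Lemma 2(i), it is the only one with $\alpha(0,0)=0$.

Now compute the variation of $\operatorname{tr}\Delta=\operatorname{tr}R_{uu}-\operatorname{tr}P_{vv}$. The contributions of $\Lambda_2$, $\Lambda_1$ and $\Gamma_0$, in that order, give
$$
0=\Bigl(\tfrac43+\tfrac13+1\Bigr)\kappa\operatorname{tr}P_{vv}.
$$
So $\kappa=0$, and the extension step gives $\Lambda_1=\Lambda_2=0$. Finally, $\Gamma_0$ is skew, and $\delta\Delta=0$ says that it commutes with $P_{vv}$. Hence $\Gamma_0=0$ and $\delta Q=0$. ∎

## C The minimal dimension

### C.1 Upper bound

Learning stays in the level set of $(K,\Delta)$ through $\theta_0$. It exists for all time, since $\int\|\dot\theta\|^2d\tau$ is bounded by the initial loss of each task.

For $K$ of rank $n$, the level set of $K$ is a manifold of dimension $\binom n2$. By Sard's theorem, almost every value of $\Delta$ on it is a regular value. By Lemma 1 and Fubini's theorem, for almost every $\theta_0$ the whole level set of $(K,\Delta)$, including its nonminimal networks, is therefore a manifold of dimension $d_\star$. Gradient flow on this manifold is an exact description.

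Since $Q$ is an immersion at $\theta_0$, some $d_\star$ overlaps are local coordinates on this manifold. They obey a closed ODE.

### C.2 Lower bound

Take $\theta_0$ satisfying Lemmas 3 and 4, and let $y_0$ be the coordinates of its function.

**Teachers.** The functions $\partial f/\partial y_j$ are analytic in time. They are linearly independent because the $y_j$ are among the Taylor coefficients $\mu_k$. So their Gram matrix $H$ in $L^2[0,T]$ is positive definite.

Choose the $d_f$ teachers with coordinates $y_0+\delta e_j$. Their losses satisfy $\nabla_y\mathcal L_j(y_0)=-\delta He_j+O(\delta^2)$. For small $\delta$, the teachers lie in $\mathcal B$, and the vectors $\nabla_y\mathcal L_j$ form a basis near $y_0$. The fields $F_j=-\nabla_\theta\mathcal L_j$ are then a frame of $\mathcal H$ near $\theta_0$, and so they are bracket generating there.

**Probes.** For $\sigma>0$, define
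$$
\Pi_\sigma(\theta)=\bigl(y(\theta),\,y(e^{\sigma F_1}\theta),\dots,y(e^{\sigma F_{d_f}}\theta)\bigr).
$$
As $\sigma\to0$, the quotient $(y(e^{\sigma F_j}\theta)-y(\theta))/\sigma$ converges locally in $C^1$ to $-G\nabla_y\mathcal L_j$. These limits, together with $y$, determine $(y,G)$ smoothly. By Lemma 4, we can fix $\sigma<\tau_0/2$ such that $\Pi_\sigma$ is an immersion at $\theta_0$. It is then injective on a neighborhood $\mathcal U\subset\mathcal N$ of $\theta_0$.

**Histories.** Krener's theorem gives a sequence of $d_\star$ of the teachers and a closed ball $\mathcal D\subset(0,\infty)^{d_\star}$ of durations with two properties. Every total duration is below $\tau_0/2$, and the endpoint map $\tau\mapsto\theta(\tau)$ is a continuous injection of $\mathcal D$ into $\mathcal U$.

In any description, the state $x(\tau)$ after this history is continuous in $\tau$. If $x(\tau)=x(\tau')$, the description makes the same predictions for both histories, immediately and after each probe. If $\tau\ne\tau'$, at least one of these $d_f+1$ pairs of true functions differs.

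For an exact description, $x$ is therefore injective on $\mathcal D$. Invariance of domain gives $d\ge d_\star$, which completes part (a).

For part (b), consider antipodal points of the sphere $\partial\mathcal D$, and take the largest $L^2$ distance among their $d_f+1$ pairs of true functions. This quantity is positive and continuous, so it has a minimum $2\varepsilon_0>0$. If $x$ takes values in $\mathbb R^d$ with $d\le d_\star-1$, the Borsuk–Ulam theorem gives an antipodal pair with equal states. One of their predictions errs by at least $\varepsilon_0$. By (1), all the true functions involved depend on $\theta_0$ only through $Q$. This proves Theorem 1. ∎

### C.3 Proof of Corollary 1

By the constant rank theorem, $\theta_0$ has arbitrarily small neighborhoods whose intersections with the level sets of $(K,\Delta)$ are connected. Choose one that avoids $\Sigma$ and on which the $F_j$ are a frame of $\mathcal H$. By the Chow–Rashevskii theorem, a quantity constant along the flows of the $F_j$ is constant on each intersection. ∎

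## D Memory under training to convergence

### D.1 Proof of Theorem 2

**Part (a).** The function map is a submersion on $\mathcal N$, because $T\mathcal N$ contains $\mathcal H$. Every network in (2) is regular, since its $K$ has rank $n$ and its function lies in $\mathcal F$. So (2) is a fiber of this submersion, and Lemma 1 gives (a).

**Part (b).** We use only the conclusions of Lemma 3 about $\theta_0$. Shrink $\mathcal B$ to a coordinate ball. Let $E_j=Dy^\top G^{-1}e_j$. These analytic fields form a frame of $\mathcal H$, and $e^{\tau E_j}$ changes $y$ by exactly $\tau e_j$.

*One nearby teacher.* Start at $\theta$, and let the teacher have coordinates $y^\star=y(\theta)+e$ with $e$ small. Near $\theta$, we have $\mathcal L\asymp|y-y^\star|^2$ and $|\nabla_\theta\mathcal L|\asymp|y-y^\star|$. Hence $\dot{\mathcal L}\le-c\mathcal L$ for some $c>0$. The speed decays exponentially and the path has length $O(|e|)$, so it stays in this neighborhood.

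The path converges, locally uniformly in $(\theta,e)$, to a point $\Phi(\theta,e)\in\mathcal N$ with coordinates $y^\star$. In particular, $\Phi$ is continuous. Integrating $\dot\theta=\sum_j\dot y_jE_j(\theta)$ gives
$$
\Phi(\theta,e)=\theta+\sum_je^{(j)}E_j(\theta)+O(|e|^2), \tag{D.1}
$$
uniformly on compact sets, where $e^{(j)}$ are the components of $e$.

Replace a flow segment $e^{\tau E_j}$, with $\tau$ of either sign, by $k$ teachers spaced $\tau e_j/k$ apart. By (D.1) and the discrete Grönwall inequality, the endpoint error is $O(1/k)$, uniformly over compact families of segments.

*Exact reachability.* Let $\mathcal N_0$ be the component containing $\theta_0$ of $\{\theta\in\mathcal N:f_\theta\in\mathcal B\}$. It contains $\mathcal M$. Removing the closed set $\Sigma$, of codimension at least two, leaves it connected. Fix $\theta_1\in\mathcal M\setminus\Sigma$. By the Chow–Rashevskii theorem, finitely many flows of the $E_j$ join $\theta_0$ to $\theta_1$.

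Append a composition from Krener's theorem at $\theta_1$, which has full rank at some times $\bar\tau$. Then append its inverse, with the times frozen at $\bar\tau$. The resulting endpoint map $\Psi(\tau)$ is a local diffeomorphism into $\mathcal N$, with $\Psi(\bar\tau)=\theta_1$.

Replacing each segment by $k$ teachers gives continuous maps $\Psi_k$ into $\mathcal N$ that converge to $\Psi$ uniformly near $\bar\tau$. For large $k$, the map
$$
\tau\mapsto\bar\tau+\tau-\Psi^{-1}(\Psi_k(\tau))
$$
sends a small closed ball about $\bar\tau$ into itself. Brouwer's theorem gives a fixed point, and there $\Psi_k(\tau)=\theta_1$.

*The exceptional set.* Composing the flows of $E_1,\dots,E_{d_f}$ identifies $\mathcal N$ locally with $\mathbb R^{d_f}\times\mathcal M$. These flows preserve $\Sigma$. Hence $\Sigma\cap\mathcal M$ has codimension at least two in $\mathcal M$.

**Part (c).** We claim that $(S,\Delta)$ is generically a submersion on the level set of $K$. In the coordinates (A.1), its differential is polynomial in $Q$, so one example suffices.

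Take $S=0$ and $P,R\succ0$, with the first output coordinate a cyclic vector of $P$. The directions $\chi_X$ give every variation of $S$, because $X\mapsto PX+XR$ is invertible. The directions $\Omega_1$ preserve $S=0$ and change $P$ by $[P,\Omega_1]$. If a symmetric $\Gamma$ is orthogonal to all the resulting variations of $\Delta$, then $\hat\Gamma$ commutes with $P$. It also annihilates the cyclic vector, so $\Gamma=0$. This proves the claim.

Near almost every $\theta_0$, fixing $K$, $\Delta$ and $S$ therefore leaves a manifold of dimension
$$
d_\star-pq=\binom p2+\binom q2-\binom{r+1}2 .
$$
Near $\theta_0$ it lies in $\mathcal M\setminus\Sigma$, so all its points there are reachable. The overlap map is an immersion on it, and only $P$ and $R$ vary. ∎

### D.2 The rank-1 example

First we locate $\Sigma$. For rank 1 with one input and one output, $S$ is minimal exactly when $S_{zu}S_{vm}\ne0$, and a skew $\Gamma$ is zero. Put $\tilde s=s/(1-sS_{vu})$, and define $\tilde t$ likewise. Let $\lambda_i$ be the upper off-diagonal entry of the skew matrix $\Lambda_i$. After division by $\tilde t-\tilde s$, identity (B.2) reads
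$$
\lambda_1S_{zu}(1+S_{vm}^2\tilde s\tilde t)+\lambda_2S_{vm}(1+S_{zu}^2\tilde s\tilde t)=0 .
$$
A nonzero solution requires $S_{zu}^2=S_{vm}^2$, so this equality holds on $\Sigma$. Since $\Sigma$ is invariant, the derivative of $S_{zu}^2-S_{vm}^2$ along $\nabla\mu_1$ also vanishes there. By (1), this derivative is
$$
2S_{zu}S_{vm}\bigl(\|z\|^2+\|u\|^2-\|v\|^2-\|m\|^2\bigr)=2S_{zu}S_{vm}(\operatorname{tr}K+2\Delta).
$$
Thus a level set with $\operatorname{tr}K+2\Delta\ne0$ does not meet $\Sigma$.

Now take $A_0,B_0$ with four mutually orthogonal columns of squared norms $3,1$ and $5,1$. Rotating the two pairs of columns by the angles $\phi/2$ and $\psi/2$ gives an arc with $S=0$ and invisible overlaps $P_\phi,R_\phi$. Along it, $K$ is constant, $\operatorname{tr}K=-2$ and $\Delta=1+\cos\phi-2\cos\psi=\frac12$. So $\operatorname{tr}K+2\Delta=-1$.

Along this arc, $(S,\Delta)$ is a submersion on the level set of $K$. Indeed, the $\chi_X$ give all variations of $S$, and varying $\psi$ alone changes $\Delta$ at rate $2\sin\psi\ne0$ while keeping $S=0$.

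Given a small $S$, lift the constant vector $(S,0)$ through a smooth right inverse of this differential, and flow for unit time. This displaces the compact arc by $O(\|S\|)$ to an arc with visible overlaps $S$ and the same $K$ and $\Delta$. If $S_{zu}S_{vm}\ne0$, the new arc is regular, lies in a single component $\mathcal M$, and its level set avoids $\Sigma$. The proof of Theorem 2(b) then joins any two of its points. ∎

### D.3 Proof of Proposition 1

The flow is $\dot\theta=\theta\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and this symmetric matrix anticommutes with $J$. Hence $\theta=\theta_0Y$ with $YJY^\top=Y^\top JY=J$. Writing $Q_0=Q(0)$, we get $Q=Y^\top Q_0Y$ and
$$
QJQ-J=Y^\top(Q_0JQ_0-J)Y .
$$
Since $\|Y\|^2\le\|Q\|/(1-\epsilon)$, this matrix has norm at most
$$
\frac{2\epsilon+\epsilon^2}{1-\epsilon}\,\|Q\|\le5\epsilon\|Q\| .
$$
Its upper left block is $P^2-\bar P^2$, where $\bar P=(I+SS^\top)^{1/2}\succeq I$. The identity $P(P-\bar P)+(P-\bar P)\bar P=P^2-\bar P^2$ gives
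$$
P-\bar P=\int_0^\infty e^{-\sigma P}(P^2-\bar P^2)\,e^{-\sigma\bar P}\,d\sigma .
$$
Therefore $\|P-\bar P\|\le5\epsilon\|Q\|$. The lower right block gives the bound for $R$ in the same way. ∎
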